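# Doubly robust dose-response estimation from window probabilities: minimax rates without a consistent propensity density

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a dose-response function can be estimated when the treatment model predicts the probabilities of dose intervals well, although its density may be badly wrong. An outcome regression is augmented with a covariate that matches polynomial moments in short dose windows, whose length is chosen from the data. We prove finite-sample error bounds and matching minimax lower bounds for stratum means and for the curve. The bias terms never exceed the order of the usual product of regression and density errors. They can be polynomially smaller, and they vanish even when both of those errors stay bounded away from zero, provided the window probabilities are consistent. Smoothness is required in the dose but not in the covariates.

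## 1 Introduction

An observational study of a continuous treatment records a response $Y_i$, a dose $D_i$ and covariates $X_i$ for independent units $i=1,\dots,n$. Its target is the average potential outcome (APO) at each dose, or the mean APO over a stratum of doses. Confounding can be addressed through an outcome regression (OR), or through the conditional density of the dose, called the generalized propensity score (GPS) by Hirano and Imbens (2004).

Doubly robust (DR) methods use both. Building on Scharfstein et al. (1999), Graham, McCoy and Stephens (2015) augment the OR with the inverse of the conditional probability of a window around the dose. Their Theorem 2 asserts that consistent window probabilities give consistent stratum means when the OR is misspecified. It gives no rate, and they leave the choice of window and strata open. For a fixed window the assertion can fail, as Section 4.1 shows.

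Later DR theory changes the hypothesis. Its bias bound is $\varepsilon\zeta$, where $\varepsilon$ is the OR error and $\zeta$ is the error of the fitted *density* (Kennedy et al., 2017; Bonvini and Kennedy, 2022). Yet the error $\eta$ of the fitted *probabilities* is often much smaller than $\zeta$. It can tend to zero while $\zeta$ does not.

In this paper we find the minimax error as a function of all three quantities, and attain it without knowing any of them. Two cases illustrate the result. Suppose the OR error has Hölder smoothness $\beta$ in the dose.

* If nothing is known about the accuracy or continuity of the density, and $\varepsilon\ge n^{-1/2}$, the minimax error for a stratum mean is of order
$$n^{-1/2}+\min\{\varepsilon,(\varepsilon\eta)^{\beta/(\beta+1)}\}.$$
The product bound gives only $\varepsilon$.
* If the OR is misspecified and the GPS has smoothness $\alpha$ in the dose, the minimax error is of order
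$$n^{-1/2}+\eta^{\kappa},\qquad \kappa=\min\Big\{1,\frac{\alpha+\beta}{1+\max(\alpha,\beta)}\Big\}. \tag{1}$$
Differentiating the fitted probabilities and applying the product bound gives the strictly smaller exponent $\alpha/(1+\alpha)$.

Section 2 sets out the model. Section 3 constructs the estimators, proves their optimality and compares them with earlier work. Section 4 gives examples, and Section 5 concludes.

## 2 Potential outcomes and window probabilities for continuous treatments

Let $[0,1]$ be the dose region of interest, and write
$$m(d,x)=\mathbb E[Y(d)\mid X=x],\qquad \mu(d)=\mathbb E\,m(d,X).$$
We assume no unmeasured confounding in the form $\mathbb E[Y\mid D,X]=m(D,X)$. A stratum is an interval $I\subseteq[0,1]$ of length $h$, with mean APO $\mu(I)=h^{-1}\int_I\mu$. Integrals and derivatives are with respect to dose unless indicated otherwise.

Let $p(d\mid x)$ be the GPS. The fits $\hat m$ and $\hat p$ come from an independent sample, by any method, and we condition on them. Their errors are
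$$f=m-\hat m,\qquad g=p-\hat p,\qquad G(d,x)=\int_0^d g(\cdot\mid x).$$
The error in any window probability is a difference of two values of $G$. Conversely, if the true and fitted dose distributions have a common bounded range, $G$ is a finite signed sum of errors for windows of any one fixed length. Smallness of $G$ thus quantifies the hypothesis of Graham et al. (2015).

For $\beta>0$ put $M=\lceil\beta\rceil-1$. The Hölder norm $|\phi|_\beta$ on $[0,1]$ is the maximum of the sup norms of $\phi,\dots,\phi^{(M)}$ and the $(\beta-M)$-Hölder constant of $\phi^{(M)}$. We let $|\phi|_0$ be the sup norm. Fix $\beta>0$, $\rho\in[0,1]$ and $L\ge2$, and assume the following for doses in $[0,1]$.

* **A1.** Each of $\mathbb E|f(\cdot,X)|_\beta^2$, $\mathbb E\,\hat m(d,X)^2$ and $\mathrm{Var}(Y\mid D,X)$ is at most $L^2$.
* **A2.** $p\le L$.
* **A3.** $1/L\le\hat p\le L$, and $|\hat p(d\mid x)-\hat p(d'\mid x)|\le L|d-d'|^\rho$.

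The true GPS need not be continuous or positive. A3 concerns only the fit, and its second part is vacuous when $\rho=0$.

Errors are measured in one of two ways. Put $\phi^\circ(d)=\{\mathbb E\phi(d,X)^2\}^{1/2}$. In the *uniform version*, $\|\phi\|=\sup_d\phi^\circ(d)$. In the *integrated version*, $\|\phi\|^2=\int_0^1(\phi^\circ)^2$. We assume
$$\|f\|\le L\varepsilon,\qquad \|g\|\le L\zeta,\qquad \|G\|\le L\eta, \tag{2}$$
where $0<\varepsilon\le1$ and $0<\eta\le\zeta\le1$. The choices $\varepsilon=1$, $\zeta=1$ and $\eta=\zeta$ make the respective conditions redundant. For doses confined to $[0,1]$, the integrated $\|G\|^2$ is the excess continuous ranked probability score of the treatment model.

Constants $c,C>0$ depend only on $L$ and the smoothness indices. The results involve the quantities
$$B_1=\begin{cases}\min\{\varepsilon\zeta,\ \eta\,\varepsilon^{1-1/\beta}\},&\beta\ge1,\\ \min\{\varepsilon\zeta,\ \eta^\beta\zeta^{1-\beta}\},&\beta<1,\end{cases}\qquad B_2=\min\Big\{\varepsilon\eta^\rho\zeta^{1-\rho},\ (\varepsilon\eta)^{\frac{\beta+\rho}{\beta+1}}\Big\}.$$
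For a curve of smoothness $s$ we also need
$$B_3=\min\{\varepsilon\zeta,\ (\varepsilon\eta)^{s/(s+1)}\}.$$
Each is at most $\varepsilon\zeta$, and each tends to zero if either $\varepsilon$ or $\eta$ does.

## 3 Doubly robust estimation from window probabilities

A density error with small integrals must oscillate. It causes little bias unless the OR error or the augmenting covariate oscillates with it. We therefore use a covariate that varies slowly but acts like $1/\hat p$ on smooth functions of the dose.

### 3.1 Estimating equations for mean APOs

The estimator for a stratum $I$ is built in four steps.

(i) Divide $I$ into windows of length $\delta\in\{h,h/2,h/4,\dots\}$.

(ii) On each window $J$, let $w_\delta(\cdot,x)$ be the polynomial of degree at most $M$ satisfying
$$\int_J q\,w_\delta(\cdot,x)\,\hat p(\cdot\mid x)=\int_J q\quad\text{for all polynomials $q$ of degree at most $M$.} \tag{3}$$
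Set $w_\delta=0$ outside $I$. The linear system is positive definite. When $M=0$, $w_\delta$ is $\delta$ divided by the fitted probability of the window.

(iii) Augment the OR to $\hat m+\varphi w_\delta$, with $\varphi$ solving
$$\sum_{i=1}^n\Big[w_\delta(D_i,X_i)\{Y_i-\hat m(D_i,X_i)\}-\varphi\int_Iw_\delta(\cdot,X_i)^2\,\hat p(\cdot\mid X_i)\Big]=0.$$
By (3), $\int_Iw_\delta^2\hat p=\int_Iw_\delta$. The average prediction over the stratum is therefore
$$\hat\mu_\delta(I)=\frac1{nh}\sum_{i=1}^n\Big[\int_I\hat m(\cdot,X_i)+w_\delta(D_i,X_i)\{Y_i-\hat m(D_i,X_i)\}\Big]. \tag{4}$$

(iv) Compute $\hat\psi_j=\hat\mu_{\delta_j}(I)$ for $\delta_j=h2^{-j}$, from $j=0$ to the first $j$ with $\delta_j^{\beta+\rho}\le n^{-1/2}$. Put $a_j=L^5\delta_j^{\beta+\rho}$ and
$$\hat\jmath=\max\{j:\ |\hat\psi_j-\hat\psi_i|\le4a_i\text{ for all }i\le j\}. \tag{5}$$
Report $\hat\mu(I)=\hat\psi_{\hat\jmath}$.

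The first theorem describes a fixed window, and the second the selected one. Write $\lambda=\eta/\zeta$ and
$$b(h,\delta)=B_1+\frac{\varepsilon\eta}{h\vee\lambda}+\varepsilon\eta\,(\delta\vee\lambda)^{\rho-1}.$$

**Theorem 1** (Effect of the window length). *Under A1–A3 and (2), $\mathrm{Var}\,\hat\mu_\delta(I)\le C/(nh)$, and*
$$\mathbb E\hat\mu_\delta(I)-\mu(I)=A+N,\qquad |A|\le L^5\delta^{\beta+\rho}.$$
*In the uniform version, $|N|\le Cb(h,\delta)$. In the integrated version, sliding the stratum $I=[a,a+h]$ gives $\int_0^{1-h}|N|\,da\le Cb(h,\delta)$.*

**Proof.** *The covariate.* Fix $x$ and a window $J$, and put $v=1/\hat p$. By (3), $w_\delta$ is the projection of $v$ onto polynomials of degree at most $M$ in $L^2(J,\hat p)$. For any $d_1$ in the closure of $J$, A3 gives $|v-v(d_1)|\le L^3\delta^\rho$ on $J$.

Projection is a contraction and preserves constants. Equivalence of norms on polynomials, after rescaling $J$, then gives
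$$|w_\delta-v(d_1)|+\delta|w_\delta'|\le C\delta^\rho\quad\text{on }J. \tag{6}$$
Hence $|w_\delta|\le C$ and $|w_\delta-v|\le C\delta^\rho$. Taking $d_1$ to be a shared endpoint shows that the jumps of $w_\delta$ between adjacent windows are at most $C\delta^\rho$. By Cauchy–Schwarz and the best approximation property,
$$\int_J|w_\delta\hat p-1|=\int_J|w_\delta-v|\,\hat p\le L^3\delta^\rho\int_J\hat p\le L^4\delta^{1+\rho}.$$

*The decomposition.* The variance bound follows from (4), $|w_\delta|\le C$, A1 and A2. The bias is $A+N_\delta(f)$, where
$$A=h^{-1}\mathbb E\int_If\,(w_\delta\hat p-1),\qquad N_\delta(\phi)=h^{-1}\mathbb E\int_I\phi\,w_\delta\,g.$$
By (3), subtracting from $f$ a Taylor polynomial of degree $M$ on each window leaves $A$ unchanged. The remainder is at most $|f(\cdot,x)|_\beta\,\delta^\beta$, so $|A|\le L^5\delta^{\beta+\rho}$.

*Two bounds on $N_\delta$.* Let $[N]$ mean $|N|$ in the uniform version and $\int_0^{1-h}|N|\,da$ in the integrated version. For each offset $y\in[0,h]$, in both versions,
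$$[\phi^\circ(a+y)\,\chi^\circ(a+y)]\le\|\phi\|\,\|\chi\|. \tag{7}$$
Cauchy–Schwarz in $X$, followed by (7) averaged over $y$, gives
$$[N_\delta(\phi)]\le C\zeta\|\phi\|. \tag{8}$$

If $\phi$ is Lipschitz in the dose, integrate by parts on each window, using $g=G'$. Let $\mathcal E$ be the set of interior window endpoints, of which there are fewer than $h/\delta$. By (6),
$$h|N_\delta(\phi)|\le C\sum_{d\in\partial I}(\phi^\circ G^\circ)(d)+C\delta^\rho\sum_{d\in\mathcal E}(\phi^\circ G^\circ)(d)+C\int_I\{\delta^{\rho-1}\phi^\circ+(\phi')^\circ\}G^\circ.$$
Applying (7) to each term yields
$$[N_\delta(\phi)]\le C\eta\{(h^{-1}+\delta^{\rho-1})\|\phi\|+\|\phi'\|\}. \tag{9}$$

*Use of smoothness.* Suppose $\beta>1$. A one-sided difference formula that is exact for polynomials of degree $M$ gives, for $0<\tau\le1$,
$$|\phi'(d)|\le C\tau^{-1}\sum_{i=0}^M\Big|\phi\Big(d\pm\frac{i\tau}{2M}\Big)\Big|+C\tau^{\beta-1}|\phi|_\beta, \tag{10}$$
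with the plus sign if $d\le1/2$ and the minus sign otherwise. Taking $\tau=\varepsilon^{1/\beta}$ gives $\|f'\|\le C\varepsilon^{1-1/\beta}$. For $\beta=1$ this bound is immediate from A1. In both cases apply (9) to $f$.

For $\beta<1$, put $\tau=\lambda/2$ and
$$f_*(d,x)=\int_0^1f\{(1-\tau)d+\tau y,\,x\}\,dy.$$
Then $\|f_*\|\le C\varepsilon$, $\|f_*'\|\le C\lambda^{\beta-1}$ and $\|f-f_*\|\le C\lambda^\beta$. Apply (9) to $f_*$ and (8) to $f-f_*$, noting that $\eta\lambda^{\beta-1}=\zeta\lambda^\beta=\eta^\beta\zeta^{1-\beta}$.

Using (8) alone when $B_1=\varepsilon\zeta$, we obtain for every $\beta>0$
$$[N_\delta(f)]\le C\{B_1+\varepsilon\eta/h+\varepsilon\eta\,\delta^{\rho-1}\}. \tag{11}$$

*Short windows.* If $\delta\ge\lambda$, (11) is the required bound. If $h\le\lambda$, the middle term of $b$ equals $\varepsilon\zeta$, and (8) suffices. If $\delta<\lambda<h$, choose a window length $\delta'\in[\lambda,2\lambda)$. By (6), $|w_\delta-w_{\delta'}|\le C\lambda^\rho$, so
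$$[N_\delta(f)-N_{\delta'}(f)]\le C\varepsilon\zeta\lambda^\rho=C\varepsilon\eta\lambda^{\rho-1}.$$
Now apply (11) at $\delta'$. ∎

Rule (5) is the method of Lepski (1991), with a known approximation error in the place usually taken by a known noise level. Liu and Gao (2019) use such a reversal for contaminated density estimation. We need the following form.

**Lemma 1.** *Let finitely many estimators $\hat\psi_j$ of an element $\psi$ of a normed space satisfy $|\hat\psi_j-\psi|\le a_j+b_j+Z_j$. Suppose $a_j=a_0\theta^j>0$ with $0<\theta<1$, $Z_j\ge0$ and $\mathbb EZ_j^2\le\sigma_j^2$, where $b_j,\sigma_j\ge0$ are deterministic and nondecreasing. Then (5) gives*
$$\mathbb E|\hat\psi_{\hat\jmath}-\psi|\le C_\theta\min_j(a_j+b_j+\sigma_j).$$

**Proof.** Call $i$ good if $b_i+Z_i\le a_i$. If $0,\dots,i$ are all good, then $i$ passes the test in (5). Thus $\hat\jmath\ge i$, and the error is at most $6a_i$.

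Fix $j$. Either $0,\dots,j$ are all good, or there is a first index $k\le j$ that is not. If $k=0$, the error is at most $5a_0+b_0+Z_0\le6(b_0+Z_0)$. If $k\ge1$, it is at most $6a_k/\theta$, and either $a_k\le2b_j$ or $Z_k>a_k/2$. Chebyshev's inequality and geometric summation give
$$\sum_{k\le j}a_k\Pr(Z_k>a_k/2)\le\sum_k\min\{a_k,4\sigma_j^2/a_k\}\le C_\theta\sigma_j.$$
Taking expectations completes the proof. ∎

**Theorem 2** (Bias correction from window probabilities). *Under A1–A3 and the uniform version of (2),*
$$\mathbb E|\hat\mu(I)-\mu(I)|\le C\big\{(nh)^{-1/2}+B_1+B_2+\min(\varepsilon\zeta,\varepsilon\eta/h)\big\}.$$

**Proof.** Suppose $t\ge B_2$, and let $\delta$ be the largest of $h,h/2,\dots$ with $\delta^{\beta+\rho}\le t$. We claim that
$$b(h,\delta)\le B_1+2B_2+2\varepsilon\eta/(h\vee\lambda). \tag{12}$$
If $\delta=h$, the last term of $b$ is at most the middle one. Otherwise $2\delta>B_2^{1/(\beta+\rho)}$. When $B_2=\varepsilon\eta\lambda^{\rho-1}$, the last term is at most $B_2$ by definition. When $B_2$ equals its other entry, $2\delta>(\varepsilon\eta)^{1/(\beta+1)}$, so the last term is at most $2B_2$. This proves (12).

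By Theorem 1, Lemma 1 applies with $b_j=Cb(h,\delta_j)$, $Z_j=|\hat\psi_j-\mathbb E\hat\psi_j|$ and $\sigma_j=C(nh)^{-1/2}$. Evaluate its bound at the window given by $t=B_2\vee n^{-1/2}$. ∎

Since $\varepsilon\eta\le B_2$, the rate for a fixed stratum is $n^{-1/2}+B_1+B_2$. The estimator is thus consistent if either the OR or the window probabilities are. For $\rho>0$, $B_1+B_2=o(\varepsilon\zeta)$ exactly when $\eta/\zeta=o(\varepsilon^{1/\beta})$.

### 3.2 Dose-response estimation via local Taylor approximation

Assume also that $|\mu|_s\le L$ for some $s\ge\beta$. For each integer $0\le k\le\log_2n$ and each dose $d$, take the interval of length $2^{-k-1}$ that starts at $d$ if $d\le1/2$ and ends at $d$ otherwise. Divide it into $Q=\lceil s\rceil$ strata $I_1,\dots,I_Q$ of length $h_k$, numbered away from $d$.

Exactly one polynomial of degree below $Q$ has prescribed means on these strata, since a polynomial with all means zero has $Q$ roots. Its value at $d$ is a linear combination of the means, with coefficients $c_q$ depending only on $s$.

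Let $\delta_k$ be the largest of $h_k,h_k/2,\dots$ with $\delta_k^{\beta+\rho}\le2^{-ks}$. Put
$$\hat\psi_k(d)=\sum_qc_q\,\hat\mu_{\delta_k}(I_q),\qquad a_k=2L^5\,2^{-ks}\sum_q|c_q|.$$
In the uniform version, the loss $|\cdot|$ is absolute error at a given dose. In the integrated version, it is the $L^1[0,1]$ norm. Select $k$ by (5) with this loss, and call the result $\hat\mu$.

**Theorem 3** (Recovery of the curve). *Under A1–A3, (2) and $|\mu|_s\le L$, in either version,*
$$\mathbb E|\hat\mu-\mu|\le C\{n^{-s/(2s+1)}+B_1+B_2+B_3\}.$$

**Proof.** Taylor expansion at $d$ gives
$$\Big|\sum_qc_q\mu(I_q)-\mu(d)\Big|\le L2^{-ks}\sum_q|c_q|.$$
This error and the terms $A$ of Theorem 1 sum to at most $a_k$. On each half of $[0,1]$ the strata slide with $d$, so either version of Theorem 1 bounds the terms $N$ in the corresponding loss. Lemma 1 therefore applies with $b_k=Cb(h_k,\delta_k)$ and $\sigma_k=C(nh_k)^{-1/2}$. Both are nondecreasing in $k$.

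Let $t=\max\{n^{-s/(2s+1)},B_2,B_3\}\le1$, and take the largest $k$ with $2^{-ks}\ge t$. Then $k\le\log_2n$, $a_k\le Ct$ and $h_k\ge ct^{1/s}$. It follows that $\sigma_k\le Ct$ and $\varepsilon\eta/(h_k\vee\lambda)\le CB_3$. Inequality (12), with $2^{-ks}$ in place of $t$, finishes the proof. ∎

### 3.3 Optimality of the bias correction

The minimax risk is the smallest worst-case expected loss over all laws $P$ and fits $(\hat m,\hat p)$ satisfying the assumptions. The covariate law may be any fixed atomless distribution. Competing estimators may know that law, the fits and $\varepsilon,\zeta,\eta$.

We use the device of Robins and Ritov (1997), also central to Balakrishnan et al. (2023), of varying the law over covariate cells too small to be sampled twice. Let $P_1,\dots,P_K$ share the covariate law and have $|Y|\le1$ and $|m|\le1$. A *patchwork* assigns a label $k(x)$ to each $x$ and uses the conditional law of $P_{k(x)}$ there. Let $\psi$ be a stratum mean, a value of the curve, or the curve in $L^1$.

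**Lemma 2.** *For probability weights $\nu_k$, put $\bar P=\sum\nu_kP_k$ and $\bar\psi=\sum\nu_k\psi(P_k)$. Every estimator with values in $[-1,1]$ satisfies*
$$\sup_{\text{patchworks }P}\mathbb E_P|\hat\psi-\psi(P)|\ \ge\ \mathbb E_{\bar P}|\hat\psi-\bar\psi|.$$
*The supremum may be restricted to patchworks whose label probabilities lie in any given neighbourhood of $(\nu_k)$.*

**Proof.** Divide the covariate space into $H$ cells of equal probability, and draw their labels independently from $\nu$. Given that $X_1,\dots,X_n$ occupy distinct cells, the data have the same conditional law as under $\bar P^n$. The averaged sampling law is therefore within $n^2/H$ of $\bar P^n$ in total variation.

At each dose, the random curve has mean $\sum\nu_k\mu_k(d)$ and variance at most $1/H$. Hence $\mathbb E|\psi(P)-\bar\psi|\le H^{-1/2}$. The label probabilities likewise converge in probability to $(\nu_k)$. Since the loss is bounded, letting $H\to\infty$ proves both claims. ∎

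Truncating an estimator to $[-1,1]$ cannot increase its loss for these laws, so that restriction is harmless.

**Theorem 4** (Minimax rates).

*(a) In the uniform version, for a fixed stratum and $\varepsilon\ge n^{-1/2}$, the minimax risk is of order $n^{-1/2}+B_1+B_2$. The constants may depend on $h$.*

*(b) In either version, for $\varepsilon\ge n^{-s/(2s+1)}$, the minimax risk for the curve is of order $n^{-s/(2s+1)}+B_1+B_2+B_3$.*

*(c) Consider the submodel in which $p=\hat p$, and the submodel in which $m$ and $\hat m$ do not depend on the dose. The worst-case risks of any estimator of $\mu(I)$ over these two submodels sum to at least $cB_2$.*

**Proof.** The upper bounds are Theorems 2 and 3. For the lower bounds take $D\in[0,1]$, $Y\in\{-1,1\}$ and $\hat m=0$. A law is then specified by $(p,m)$. A mixture $\bar P$ has GPS $\bar p=\sum\nu_kp_k$ and regression $\sum\nu_kp_km_k/\bar p$.

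Each construction below uses equal weights, has $\bar\psi=0$, and places both $\bar P$ and the patchworks in the model. Lemma 2 and the triangle inequality then give
$$\sup_{\text{patchworks }P}\mathbb E_P|\hat\psi-\psi(P)|+\mathbb E_{\bar P}|\hat\psi-\psi(\bar P)|\ge|\psi(\bar P)|. \tag{13}$$

Throughout, $c_0$ is a sufficiently small constant, $\omega$ is an integer with $1\le\omega\le\zeta/\eta$, and $z=c_0\eta\omega$. Each density perturbation is bounded by $Cz$, has period $1/\omega$, and integrates to zero over a period. Thus $|g|\le Cc_0\zeta$ and $|G|\le Cc_0\eta$ everywhere, and the perturbed functions are densities between $1/2$ and $2$. We also use the fact that a cosine of frequency $\omega$ has $\beta$-Hölder norm at most $C\omega^\beta$.

*First construction: $B_1$.* Let $\hat p=1$. For $k=1,\dots,4$, put
$$v_k(d)=\cos(2\pi\omega d+k\pi/2),\qquad p_k=1+zv_k,\qquad m_k=av_k,\qquad a=c_0\min(\varepsilon,\omega^{-\beta}).$$
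The mixture has GPS $1$ and constant regression $az/2$. Since $\sum v_k=0$, a patchwork has $|\mu|_s\le L$ when its label probabilities are close enough to $1/4$.

Take $\omega=\lfloor\zeta/\eta\rfloor$ if $\beta<1$, and $\omega=\lfloor\min(\zeta/\eta,\varepsilon^{-1/\beta})\rfloor$ if $\beta\ge1$. In both cases $az/2\ge cB_1$.

*Second construction: $B_2$.* Let $\xi(X)=\pm1$ with equal probabilities. Put $\gamma=c_0\omega^{-\rho}$ and
$$\hat p=1+\gamma\,\xi(x)\cos(2\pi\omega d),\qquad v=\xi(x)\cos(2\pi\omega d)-\gamma/2.$$
Then A3 holds, and $\hat pv$ integrates to zero over each period. Use the two laws
$$p_\pm=\hat p\,(1\pm zv),\qquad m_\pm=\pm c_0\varepsilon. \tag{14}$$
Their patchworks have constant curves. The mixture has GPS $\hat p$, regression $c_0\varepsilon zv$ and constant curve $-c_0\varepsilon z\gamma/2$.

Take $\omega=\lfloor\min\{\zeta/\eta,(\varepsilon\eta)^{-1/(\beta+1)}\}\rfloor$. Then $\varepsilon z\omega^\beta\le c_0$, so the mixture satisfies A1. The separation in (13) is at least $c\varepsilon\eta\omega^{1-\rho}\ge cB_2$. The mixture and the patchworks lie in the two submodels of (c), so this also proves (c).

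*Third construction: $B_3$.* Use (14) with $\hat p=1$ and $v=\cos\{2\pi\omega(d-d_0)\}$, where $d_0$ is the dose of interest (any dose, for $L^1$ loss). Take $\omega=\lfloor\min\{\zeta/\eta,(\varepsilon\eta)^{-1/(s+1)}\}\rfloor$.

The regression and the curve of the mixture both equal $c_0\varepsilon zv$. They are admissible because $\varepsilon z\omega^s\le c_0$ and $s\ge\beta$. In either loss, the separation is at least $c\varepsilon\eta\omega\ge cB_3$.

*Sampling error.* Let $p=\hat p=1$, and let $m$ depend on the dose only. For $|m|,|m'|\le1/2$, the Kullback–Leibler divergence is at most $C\int(m-m')^2$. The standard two-point and Assouad bounds for regression (Tsybakov, 2009, Chapter 2) give $cn^{-1/2}$ for a stratum mean and $cn^{-s/(2s+1)}$ for the curve in either loss. Their test functions are bounded by small multiples of these rates, so they satisfy (2).

The largest of the separate lower bounds has the order of their sum. ∎

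Part (c) shows that $\beta$, unlike the three error levels, cannot in general be adapted to. Take $\rho=0$, $\varepsilon=\zeta=1$ and $\eta\to0$ with $\eta^{\beta/(\beta+1)}\gg n^{-1/2}$. An estimator with root-$n$ risk under a correct GPS at smoothness $\beta$ then misses the minimax rate at every $\beta'>\beta$.

The results also cover treatment models that supply no density at all.

**Corollary 1** (Fitted probabilities only). *Let $\alpha\ge0$ and $\mathcal G=\{q:1/L\le q\le L,\ |q|_\alpha\le L\}$. Assume A1, with no further accuracy of the OR, and assume $p(\cdot\mid x)\in\mathcal G$ for all $x$. Suppose the treatment model supplies only a function $\tilde F$ with*
$$\mathbb E\sup_d\Big|\tilde F(d\mid X)-\int_0^dp(\cdot\mid X)\Big|^2\le L^2\eta^2.$$
*Then the minimax risk for a fixed stratum has the order (1).*

**Proof.** The primitives of members of $\mathcal G$ form a compact subset of $C[0,1]$. We may therefore choose $\hat p(\cdot\mid x)\in\mathcal G$ measurably, with primitive nearest to $\tilde F(\cdot\mid x)$ in the sup norm. Then $\|G\|\le2L\eta$, and A3 holds with $\rho=\min(\alpha,1)$.

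For $\alpha>0$, apply (10) to $G$ with smoothness $\alpha+1$ and $\tau=\eta^{1/(1+\alpha)}$. This gives $\|g\|\le C\eta^{\alpha/(1+\alpha)}$, a bound that is trivial for $\alpha=0$.

With $\varepsilon=1$ and $\zeta=\eta^{\alpha/(1+\alpha)}$, the exponent of $\eta$ in $B_1$ is $\min\{1,(\alpha+\beta)/(1+\alpha)\}$. In $B_2$ it is $1$ if $\alpha\ge1$, and otherwise
$$\max\Big\{\frac{2\alpha}{1+\alpha},\frac{\alpha+\beta}{1+\beta}\Big\}.$$
The smaller of the exponents in $B_1$ and $B_2$ is $\kappa$, so Theorem 2 gives the upper bound.

For the lower bound, use the sampling bound, the first construction and, if $\alpha<1$, the second. Let $\tilde F$ be the primitive of $\hat p$. All the densities lie in $\mathcal G$, because $\omega\le\zeta/\eta$ implies $z\omega^\alpha\le c_0$. ∎

Theorem 4 concerns the least favourable fit. The last theorem shows that augmentation with one covariate is also optimal for each given fit, and for very general unit-level descriptions of its errors.

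Let doses lie in $[0,1]$, and fix $\hat m$ with $|\hat m|\le1/4$. Let $\mathcal U$ be any nonempty class of pairs $(p,f)$ with $1/L\le p\le L$ and $|f|\le1/4$ that is closed under patchworks and under $f\mapsto-f$. The model consists of all laws with $|Y|\le1$, GPS $p$ and regression $\hat m+f$. Let $R_n$ be the minimax risk for $\mu(I)$. Let $R_n^{\rm aug}$ be the minimax risk among estimators (4) in which $w_\delta/h$ is replaced by an arbitrary square-integrable $w(d,x)$.

**Theorem 5** (One covariate suffices). *We have $R_n\le R_n^{\rm aug}\le10LR_n+n^{-1/2}$. For fixed $\mathcal U$, both risks converge to*
$$\inf_w\ \sup_{(p,f)\in\mathcal U}\Big|\mathbb E\int_0^1wfp-h^{-1}\mathbb E\int_If\Big|.$$

**Proof.** Work in $L^2(\text{Lebesgue}\times P_X)$. Write $\ell(f)=h^{-1}\mathbb E\int_If$, let $\mathrm{bias}(w)$ be the displayed supremum, and put
$$V(\tau)=\inf_w\{\mathrm{bias}(w)+\tau\|w\|_2\}.$$
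Bounding mean absolute error by bias plus standard deviation gives
$$R_n^{\rm aug}\le V\big(\tfrac54\sqrt{L/n}\big)+n^{-1/2}.$$

Let $\mathcal K$ be the convex hull of the pairs $(fp,\ell(f))$. It is symmetric and contains zero. For $\tau>0$, put $t_*=\sup\{t:(u,t)\in\mathcal K,\ \|u\|_2\le\tau\}$. Separate $\mathcal K$ from the open convex set $\{\|u\|_2<\tau,\ t>t_*\}$. This gives $(w,\gamma)\ne0$ with $\gamma\ge0$ and
$$\gamma t-\langle w,u\rangle\le\gamma t_*-\tau\|w\|_2\quad\text{on }\mathcal K.$$
Evaluation at zero shows that $\gamma>0$. Dividing by $\gamma$ and using symmetry yields $V(\tau)\le t_*$.

Now take $(u,t)\in\mathcal K$ with $\|u\|_2\le\tau$. It arises from a finite mixture of laws with $Y\in\{-1,1\}$. Reversing every $f$ gives a second mixture. Their densities are $\{\bar p+y(\bar p\hat m\pm u)\}/2$, both at least $1/(4L)$, so their $\chi^2$ divergence is at most $8L\tau^2$.

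By Pinsker's inequality, their $n$-fold products are within $2\tau\sqrt{nL}$ in total variation. Their values of $\bar\psi$ are $\ell(\hat m)\pm t$. Lemma 2 and the two-point inequality therefore give
$$R_n\ge(1-2\tau\sqrt{nL})\,V(\tau).$$
Take $\tau=1/(4\sqrt{nL})$ and use $V(5L\tau)\le5LV(\tau)$ to obtain the first claim. Letting $\tau\downarrow0$ gives $R_n\ge V(0)$. Since $V(\tau)\to V(0)$ as $\tau\downarrow0$, the second claim follows. ∎

### 3.4 Comparison with existing doubly robust approaches

Kennedy et al. (2017), the first-order estimators of Bonvini and Kennedy (2022), Takatsu and Westling (2025), and Colangelo and Lee (2026) weight residuals by an inverse fitted density. Their remainders are products of regression and density errors. Su et al. (2019) begin with a fitted distribution function, but differentiate it numerically to obtain a density. Theorems 2 and 3 use the accuracy of the probabilities directly.

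For binary treatments, the product is optimal when only the two error levels are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Theorem 4 agrees with this, since $B_1=B_2=B_3=\varepsilon\zeta$ when $\eta=\zeta$. The improvement uses $\eta\ll\zeta$ together with A1, which Kennedy et al. (2017) do not need. Some condition of this kind is unavoidable. Without it, the first construction with $a=c_0\varepsilon$ and $\omega=\lfloor\zeta/\eta\rfloor$ gives the lower bound $c\varepsilon\zeta$, however small $\eta$ is.

Other gains are available under other structure. The higher-order estimator of Bonvini and Kennedy (2022) and the kernel method of Kim and Wang (2026) use smoothness in the covariates. Bonvini et al. (2024) use smoothness of regressions on the nuisance functions. Neither kind is assumed here.

Several of our tools have precedents beyond those already credited. The covariate (3) is a local polynomial form of the conditional moment weights of Graham and Pinto (2022). That smooth integrals can be estimated better than the underlying density is classical (Bickel and Ritov, 2003). Theorem 5 applies the duality between two-point bounds and linear estimators developed by Donoho (1994) and, for mixtures, by Polyanskiy and Wu (2019). To our knowledge, the rates in Theorem 4 and Corollary 1 are new, as is their attainment with unknown error levels.

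## 4 Examples

### 4.1 Inverse probabilities of a fixed window

Let $X=\pm1$ with equal probabilities. Let $p(d\mid x)=\{1+\tfrac12x\cos(2\pi d)\}/3$ on $[-1,2]$, and $Y(d)=X\cos(2\pi d)$. Then $\mu\equiv0$.

Every window of half-width $1/2$ centred in $I=[0,1]$ has conditional probability $1/3$. With exact window probabilities and the zero OR, the estimator of Graham et al. (2015) is thus the sample mean of $Y$ in the stratum. It converges to $1/4$. Their Theorem 2 therefore cannot hold in general for a fixed window.

### 4.2 Inverse density weights

Take the law $(p_+,m_+)$ of the second construction, now with $\omega=\lfloor\zeta/\eta\rfloor$. Replacing $w_\delta$ by $1/\hat p$ on $I$ in (4) gives the usual DR estimator. Its bias is $-c_0\varepsilon z\gamma/2$, which has order $\varepsilon\eta^\rho\zeta^{1-\rho}$.

For $\rho=0$ and $\varepsilon=\zeta=1$, this bias stays bounded away from zero as $\eta\to0$. With the same fits, Theorem 2 gives error $O(n^{-1/2}+\eta^{\beta/(\beta+1)})$.

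### 4.3 A dose regression with unknown error distribution

Let $D=r(X)+U$, where $U$ is independent of $X$ and has an unknown density bounded by $L$. Fit $\hat r$ on one sample. Let $\hat F_U$ be the empirical distribution function of $n$ further residuals, and put
$$\tilde F(d\mid x)=\hat F_U\{d-\hat r(x)\}-\hat F_U\{-\hat r(x)\}.$$
The distribution function of the residuals is within $L\,\mathbb E|\hat r(X)-r(X)|$ of that of $U$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\eta=O_p(n^{-1/2}+\|\hat r-r\|_{L^2(P_X)})$.

Suppose $r$ is fitted at the root-$n$ rate and the conditions of Corollary 1 hold. Even with a misspecified OR, stratum means are estimated at rate $n^{-1/2}$ when $\alpha,\beta\ge1$. With no continuity of the error density, the rate is still $n^{-\beta/(2\beta+2)}$. In that case, if $s=\beta=2$, Theorem 3 gives the regression rate $n^{-2/5}$ for the curve as soon as $\varepsilon=O(n^{-1/10})$.

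## 5 Conclusions

Consistent window probabilities are enough to correct a misspecified outcome regression whose error is smooth in the dose. Moment-matched covariates, with windows and strata selected from the data, attain the minimax rates for stratum means and for the curve. The bias can be polynomially smaller than the product of regression and density errors, and no knowledge of which model is accurate is needed.

The analysis requires a fitted GPS bounded away from zero, an independent training sample and known smoothness bounds. Theorem 4(c) shows that the last requirement cannot simply be dropped. Confidence bands after selection of the window, and extensions to vector-valued doses, are left for future work.
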